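# When Is Human Oversight Cheap? Safe Exploration with a Boltzmann Expert and the Geometry of Rewards

Claude

*Autonomous unpublished manuscript*

**Keywords:** safe exploration, human-in-the-loop contextual bandits, query complexity

## Summary

A learner may hand any decision to a Boltzmann-rational expert, and every decision it keeps must be nearly optimal. We show that the shape of the reward as a function of the action governs how many handovers it needs.

## Contribution(s)

1. For realizable reward classes, we bound the query complexity by standard complexity measures divided by a single-context quantity, the *visibility*. We prove a converse, up to polynomial factors, for action-only feedback and convex families of reward landscapes with small Helly number.
   **Context:** The closest earlier bounds assume valid confidence ellipsoids, or pay a factor exponential in the expert's rationality $\alpha$.
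2. For rewards concave in a $k$-dimensional action and tolerance $\Delta\ge4k/\alpha$, we obtain safety, few queries and $\sqrt T$ regret together. For $d$-dimensional linear classes the query bound is $\tilde O(d^2/\Delta)$, which is tight up to logarithms for small $\Delta$ and $d\gtrsim\log(1/\Delta)$.
   **Context:** No smoothness, margin, coverage or known safe action is assumed.
3. For finite action sets, we bound the visibility through the conductance of a Metropolis chain.
   **Context:** This needs $\Delta\gtrsim\log(2K)/\alpha$ for $K$ actions. It is useful when neighboring rewards differ by $O(1/\alpha)$.

## Abstract

We study contextual bandits with adaptively chosen contexts and realizable rewards. The learner can defer to a Boltzmann expert of rationality $\alpha$, and with high probability all its autonomous actions must be $\Delta$-optimal. We give an algorithm that makes $\tilde O(d_E\log N/\kappa)$ queries. Here $d_E$ and $N$ are an eluder dimension and a covering number at scale about $1/(\alpha T)$, and the visibility $\kappa$ depends only on how rewards vary across actions. For action-only feedback and convex families of reward landscapes with small Helly number, polynomial query complexity is possible exactly when $1/\kappa$ is polynomial. Our central estimate is that bounded concave rewards on a convex body in $\mathbb R^k$ have $\kappa=\Omega(\Delta)$ when $\Delta\ge4k/\alpha$. For $d$-dimensional linear classes of such rewards, this gives $\tilde O(d^2/\Delta)$ queries and $\tilde O(d\sqrt T)$ regret, with only logarithmic dependence on $\alpha$. The query bound is optimal up to logarithms for small $\Delta$ and $d\gtrsim\log(1/\Delta)$. The results are statistical, and we do not claim computational efficiency.

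## 1 Introduction

A system that drives a car or selects a dose cannot learn by trying bad actions. It can instead defer to a person whenever it is unsure. This is useful only if the person is eventually relieved, so the basic question is how much oversight safety requires.

The MixUCB paper (Anonymous) formalizes this question. The expert chooses an action with probability proportional to $e^{\alpha\cdot\text{reward}}$, and each autonomous action must be within $\Delta$ of optimal. For linear rewards, that paper states a bound of $O(d^2\log T/\Delta^2)$ queries. It assumes that the expert's choices yield a small, valid confidence ellipsoid.

The difficulty lies in that assumption. A competent expert almost never tries poor actions, and so reveals little about how poor they are. A rival reward function may agree with the truth wherever the expert goes, yet place a much better action elsewhere. Standard analyses pay a factor exponential in $\alpha$ to exclude such rivals. Their guarantees therefore deteriorate as the expert becomes more reliable.

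We identify when this cost can be avoided. The analysis has two steps. First, few queries suffice to learn reward differences *among the actions the expert typically takes*, for any class of small eluder dimension and covering number. Second, we ask whether this local knowledge certifies a globally good action. That is a geometric question about one context, and visibility measures the answer.

For concave rewards the answer follows from a short inequality (Lemma 2). If two concave rewards nearly agree, up to a constant, on most of the first one's Boltzmann distribution, then that distribution is nearly optimal for the second.

Our results are: (1) a general query bound and its converse (Theorems 1 and 2); (2) visibility bounds for concave, concave polynomial and rapidly mixing landscapes, at tolerances above the expert's own noise level (Proposition 1); (3) nearly matching query bounds for linear classes of concave rewards, together with $\sqrt T$ regret (Theorems 3 and 4); and (4) an extension of the concave case to an expert whose rationality is known only to lie in a wide interval (Theorem 5).

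## 2 Related Work

**Selective sampling and KWIK learning.** Acting correctly or abstaining is the "knows what it knows" (KWIK) requirement of Li et al. (2008). Dekel et al. (2012) give query bounds for linear models, and Sekhari et al. (2023) treat general classes through the eluder dimension of Russo & Van Roy (2013). The confidence radius of Sekhari et al. grows with the inverse curvature of the link, which is exponential in $\alpha$ for our expert. Our protocol, and the idea of intersecting confidence sets built from rewards and from demonstrations, come from MixUCB.

**Logistic models.** Self-concordance and localization move the exponential factor into lower-order regret terms (Faury et al., 2020; Bakhtiari et al., 2025). Bakhtiari et al. also prove exponential lower bounds on the eluder dimension of logistic classes. Our converse expresses the same obstruction for general families of landscapes.

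**Safe exploration and asking for help.** Safe bandit algorithms typically expand from a known safe action (Sui et al., 2015; Amani et al., 2019). Our exploration step follows that idea, starting from an action certified by demonstrations. Cohen et al. (2022), Plaut et al. (2025) and Goel et al. (2026) study querying or stopping under other notions of safety.

**Geometry of Gibbs distributions.** Kalai & Vempala (2006) bound the mean suboptimality of a Gibbs sample on a convex body by $k/\alpha$. Lemma 2 is a stability version of that bound. For rewards linear in the action, Bubeck & Eldan (2015) show that the log-partition function is self-concordant. The passage from local agreement to global conclusions also appears in work on score matching (Koehler et al., 2023) and locally stationary distributions (Liu et al., 2024).

**Adaptive covariates.** Adaptive designs cost a factor of dimension in linear confidence bounds (Khamaru et al., 2021; Lattimore, 2023). Theorem 4 exhibits this effect for expert queries.

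## 3 Problem Formulation

### 3.1 Contextual Bandit

The action space $\mathcal A$ is a compact metric space with a finite, nonzero reference measure $\mu$. A *finite* action space has $K$ elements and carries counting measure. When we speak of *concave* rewards, $\mathcal A$ is a convex body in $\mathbb R^k$ and $\mu$ is Lebesgue measure.

The learner knows a class $\mathcal F$ of functions $\mathcal X\times\mathcal A\to[0,1]$ that contains the true mean reward $f^*$. Its members are continuous in the action, and it is compact in the supremum norm. We call $f_x=f(x,\cdot)$ a *landscape*, and write $\mathcal L_{\mathcal F}$ for the set of all landscapes of $\mathcal F$. For a landscape $g$, let
$$\operatorname{gap}_g(a)=\max_{a'}g(a')-g(a).$$

In round $t\le T$, an adversary who knows $f^*$ and the history chooses a context $x_t$. The learner either queries the expert ($Z_t=1$), or acts autonomously ($Z_t=0$) and observes a reward $r_t\in[0,1]$ with mean $f^*(x_t,a_t)$. In both cases $a_t$ denotes the action played. Put
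$$Q=\sum_tZ_t,\qquad \operatorname{Reg}(T)=\sum_t\operatorname{gap}_{f^*_{x_t}}(a_t).$$

Fix $\Delta\in(0,1]$ and $\delta\in(0,1)$. A learner is **$(\Delta,\delta)$-safe** if, for every $f^*\in\mathcal F$ and every adversary, with probability at least $1-\delta$ all its autonomous actions have gap at most $\Delta$.

### 3.2 Expert Feedback

For $\alpha\ge1$, let $P_g$ be the distribution with $\mu$-density $p_g\propto e^{\alpha g}$. A queried expert plays $a_t\sim P_{f^*_{x_t}}$. Under *Type-I* feedback the learner sees only this action. Under *Type-II* feedback it also sees the reward. All our upper bounds need only Type-I feedback. The learner knows $\alpha$, except in Theorem 5.

We write $H^2(P,P')=1-\int\sqrt{dP\,dP'}$ for the squared Hellinger distance.

### 3.3 Complexity Measures

The *eluder dimension* of a class at scale $\varepsilon$ is the greatest length of a sequence $z_1,z_2,\dots$ with the following property for some $\varepsilon'\ge\varepsilon$. For each $i$, some difference $u$ of two class members satisfies $\sum_{j<i}u(z_j)^2\le\varepsilon'^2<u(z_i)^2$.

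Let $d_E\ge1$ bound the eluder dimensions, at scale $1/(2\alpha T)$, of both $\mathcal F$ and the comparison class
$$\{(x,a,a')\mapsto f(x,a)-f(x,a'):f\in\mathcal F\}.$$
Let $N$ be the size of a $1/(\alpha T)$-net of $\mathcal F$ in the supremum norm, and set $\beta=\log(4N/\delta)+3$.

A *$d$-dimensional linear class* consists of functions $\langle\theta,\phi(x,a)\rangle$ with $\|\theta\|\le1$ and $\|\phi\|\le B$. The features may be nonlinear in $a$. Both $d_E$ and $\log N$ are then $O(d\log(2+B\alpha T))$ (Russo & Van Roy, 2013). The notation $\tilde O$ hides powers of logarithms of $\alpha,T,B,1/\Delta,1/\delta$. The letters $c,C$ denote positive absolute constants.

**Definition 1 (Visibility).** For landscapes $f,g$ and a set $E$ of landscapes, let
$$\ell_{f,g}(a,a')=\min\Big\{1,\ \alpha^2\big[(g-f)(a)-(g-f)(a')\big]^2\Big\},$$
$$V(f,E)=\mathbb E\,\sup_{g\in E}\ell_{f,g}(a,a'),\qquad a,a'\sim P_f\ \text{independent}.$$
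Call $E$ *$\Delta$-conflicting* if no action has gap at most $\Delta$ for every $g\in E$. The visibility of a family $\mathcal L$ is
$$\kappa_\Delta(\mathcal L)=\inf\{V(f,E):\ f\in E\subseteq\mathcal L,\ E\text{ is }\Delta\text{-conflicting}\},$$
with value $1$ if no such set exists. We abbreviate $V(f,\{g\})$ to $V(f,g)$.

Visibility is large if candidates that share no safe action must also disagree at actions the expert takes. The expectation is under $P_f$ alone. Thus $V(f,g)$ can be tiny even when $P_f$ and $P_g$ are nearly singular.

## 4 Human-in-the-loop Framework

Algorithm 1 defers when it cannot certify any action. Its *basic mode* applies to every class. Its *exploring mode*, for concave rewards, reserves half the tolerance for learning from its own rewards.

> **Algorithm 1: MixCert**
>
> **Input:** $\Delta,\delta,T,\mathcal F$. Set $\Delta_0=\Delta$ in basic mode and $\Delta_0=\Delta/2$ in exploring mode.
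>
> **For** $t=1,\dots,T$:
> 1. Let $\mathcal E_t=\mathcal E^{lr}_t\cap\mathcal E^{sq}_t$. If it is empty, query. Otherwise define
> $$\gamma_t(a)=\max_{g\in\mathcal E_t}\operatorname{gap}_{g_{x_t}}(a),\qquad w_t(a)=\max_{g,g'\in\mathcal E_t}(g-g')(x_t,a),$$
> and let $a^0$ minimize $\gamma_t$.
> 2. If $\gamma_t(a^0)>\Delta_0$, query.
> 3. Otherwise, in basic mode, play $a^0$.
> 4. Otherwise, in exploring mode, take $g\in\mathcal E_t$ attaining $\gamma_t(a^0)$ and a maximizer $b$ of $g_{x_t}$. Let $a^1$ be the last point on the segment from $a^0$ to $b$ with $\gamma_t\le\Delta$. Play whichever of $a^0,a^1$ has the larger $w_t$.

### 4.1 Constructing Confidence Sets

Define the log-likelihood of the demonstrations and the squared loss of the autonomous rounds:
$$\Lambda_t(g)=\sum_{s<t}Z_s\log p_{g_{x_s}}(a_s),\qquad S_t(g)=\sum_{s<t}(1-Z_s)\big(g(x_s,a_s)-r_s\big)^2.$$
The confidence sets are
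$$\mathcal E^{lr}_t=\Big\{g:\Lambda_s(g)\ge\max_{\mathcal F}\Lambda_s-\beta\ \text{ for all }s\le t\Big\},\qquad \mathcal E^{sq}_t=\Big\{g:S_t(g)\le\min_{\mathcal F}S_t+\beta\Big\}.$$
Both constructions are standard (Liu et al., 2022; Russo & Van Roy, 2013). By compactness, $\gamma_t$ is continuous and the extrema in Algorithm 1 are attained.

### 4.2 Theoretical Results

Proofs appear in Section 7. We begin with safety.

**Lemma 1 (Validity and safety).** *With probability at least $1-3\delta/4$, for every $t$ we have $f^*\in\mathcal E_t$ and*
$$\sum_{s<t}Z_sH^2(P_{f^*_{x_s}},P_{g_{x_s}})\le2\beta\quad\text{for all }g\in\mathcal E^{lr}_t,$$
$$\sum_{s<t}(1-Z_s)(g-f^*)(x_s,a_s)^2\le4\beta\quad\text{for all }g\in\mathcal E^{sq}_t.$$
*In particular, both modes of Algorithm 1 are $(\Delta,\delta)$-safe.*

The query bound separates the statistical size of the class from the geometry of its landscapes.

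**Theorem 1 (Query complexity).** *If $\kappa=\kappa_{\Delta_0}(\mathcal L_{\mathcal F})>0$, then on the event of Lemma 1,*
$$Q\le\frac{C\,d_E\,\beta\,\log^2(4T)}{\kappa}.$$

For the converse, say that $\mathcal L$ has *Helly number at most $h$* if every $\Delta$-conflicting subset contains one with at most $h$ members. We can take $h=K$ for finite action spaces, and $h=k+1$ for concave landscapes by Helly's theorem.

**Theorem 2 (Visibility is necessary).** *Let $\mathcal L$ be a convex set of continuous $[0,1]$-valued landscapes with Helly number at most $h$. Let $n\ge2$ be an integer with $n\,\kappa_\Delta(\mathcal L)<1$. Then there is a linear class of dimension $O(h\alpha^2\log^2n)$, with $B\le\sqrt{2h+2}$ and all landscapes in $\mathcal L$, with the following property. For some $f^*$ and a fixed sequence of $n$ contexts, every $(\Delta,1/(12n^2h^2))$-safe learner with Type-I feedback queries in all $n$ rounds with probability at least $1/2$.*

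Together these theorems give a dichotomy. Consider any sequence of problems with convex $\mathcal L$, $h\le\operatorname{poly}(\alpha)$ and Type-I feedback. **Every linear class with landscapes in $\mathcal L$ can be learned safely with $\operatorname{poly}(d,\alpha,\log(2+BT/\delta))$ queries if and only if $1/\kappa_\Delta(\mathcal L)\le\operatorname{poly}(\alpha)$.** Sufficiency is Theorem 1. For necessity, Theorem 2 forces $n\le\operatorname{poly}(\alpha,\log n)$, and hence $n\le\operatorname{poly}(\alpha)$, whenever $n\kappa_\Delta(\mathcal L)<1$.

It remains to estimate visibility. The main tool is the following inequality.

**Lemma 2 (Local agreement certifies global optimality).** *Let $f,g:\mathcal A\to[0,1]$ be continuous and concave. Let $u=\alpha(g-f)-u_0$ for any constant $u_0$. For $\tau>0$, put $p=P_f(|u|\ge\tau)$. Then*
$$\mathbb E_{P_f}\operatorname{gap}_g\le e^{2\tau}\Big(\frac k\alpha+p\Big)+p.\tag{1}$$
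*Consequently $\mathbb E_{P_f}\operatorname{gap}_f\le k/\alpha$, and*
$$\mathbb E_{P_f}\operatorname{gap}_g\le\frac{3k}{2\alpha}+\frac{125}2V(f,g).\tag{2}$$

For finite $\mathcal A$, fix a symmetric stochastic matrix $\Pi$ describing local moves. A family has *step $L$* if each member satisfies $|g(a)-g(a')|\le L$ whenever $\Pi(a,a')>0$. It has *conductance $\Phi\in(0,1]$* if each member satisfies
$$\sum_{a\in S,\,a'\notin S}\Pi(a,a')\min\{P_g(a),P_g(a')\}\ge\Phi\min\{P_g(S),P_g(S^c)\}\quad\text{for all }S\subseteq\mathcal A.\tag{3}$$
This is the usual conductance condition for the Metropolis chain.

**Proposition 1 (Visible families).**

*(a) If $\mathcal L$ consists of concave landscapes and $\Delta\ge2k/\alpha$, then $\kappa_\Delta(\mathcal L)\ge\Delta/250$.*

*(b) If in addition they are polynomials of degree at most $m$, then $\kappa_\Delta(\mathcal L)\ge(4\log(10/\Delta))^{-2m}/68$.*

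*(c) If $\mathcal A$ is finite, $\mathcal L$ has step $L$ and conductance $\Phi$, and $\Delta\ge(2\log(2K)+1)/\alpha$, then $\kappa_\Delta(\mathcal L)\ge\Phi e^{-\alpha L}/20$.*

We now state the full guarantee for concave rewards. Its condition on $\Delta$ asks that the tolerance be at least four times the bound $k/\alpha$ on the expert's own mean loss.

**Theorem 3 (Concave rewards).** *Suppose all landscapes of $\mathcal F$ are concave and $\Delta\ge4k/\alpha$. In exploring mode, with probability at least $1-\delta$, every autonomous action is $\Delta$-optimal and*
$$Q\le\frac{C\,d_E\,\beta\,\log^2(4T)}{\Delta},\qquad \operatorname{Reg}(T)\le C\sqrt{d_E\,\beta\,T}\,\log(4T).\tag{4}$$
*If the landscapes are polynomials of degree at most $m$, the factor $1/\Delta$ may be replaced by $(4\log(20/\Delta))^{2m}$.*

The regret bound does not depend on $\Delta$. For linear classes it is $\tilde O(d\sqrt T)$, the rate of unconstrained LinUCB (Abbasi-Yadkori et al., 2011). The demonstrations provide a safe starting point, and the learner's own rewards then drive its average loss to zero.

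**Theorem 4 (Matching lower bound).** *Let $k\ge1$, $\Delta\le1/128$, $\alpha\ge1/\Delta$ and $d\ge C\log(1/\Delta)$. There is a $(d+1)$-dimensional linear class, with $B=1$ and concave landscapes on $[-1,1]^k$, on which every $(\Delta,1/10)$-safe learner has*
$$\mathbb E\,Q\ge c\min\{T,\ d^2/\Delta\}$$
*for some $f^*$ and adversary. This holds even with Type-II feedback.*

Finally, the rationality need not be known.

**Theorem 5 (Unknown rationality).** *Suppose all landscapes of $\mathcal F$ are concave, and the learner knows only that $48k/\Delta\le\alpha\le\alpha_{\max}$. Put $J=\log_2\alpha_{\max}$. Define $d_E$ and $N$ using $\alpha_{\max}$ and the class $\bar{\mathcal F}=\{\lambda f:f\in\mathcal F,\ \lambda\in[1/2,1]\}$, and set $\beta=\log(4JN/\delta)+3$. There is a $(\Delta,\delta)$-safe learner that satisfies (4) with probability at least $1-\delta$, with $d_E$ replaced by $Jd_E$.*

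If $\mathcal F$ is linear, then $\bar{\mathcal F}$ is linear with the same features, so only logarithmic factors change.

## 5 Examples

Table 1 specializes the results to $d$-dimensional linear classes.

| Landscapes | Condition | Queries |
|---|---|---|
| Concave | $\Delta\ge4k/\alpha$ | $\tilde O(d^2/\Delta)$ |
| Concave polynomials of fixed degree | $\Delta\ge4k/\alpha$ | $\tilde O(d^2)$ |
| Finite, step $L$, conductance $\Phi$ | $\Delta\ge(2\log(2K)+1)/\alpha$ | $\tilde O(d^2e^{\alpha L}/\Phi)$ |

*Table 1: Query bounds for safe exploration.*

**Planning with unknown costs.** Let the action be a control sequence in a convex body, for a known linear system. Let the cost be an unknown nonnegative combination of $d$ convex trajectory costs, normalized to $[0,1]$. Then the first row applies, and the second applies when the costs are quadratic. The planning horizon enters only through the condition $\Delta\ge4k/\alpha$.

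**Ordered actions.** Suppose rewards are unimodal on $\{1,\dots,K\}$, and $\Pi$ moves to each neighbor with probability $1/2$. Then (3) holds with $\Phi=1/(2K)$. To see this, assume by symmetry that $S$ omits a mode, and walk from its most likely element toward that mode. The walk leaves $S$ along an edge that contributes at least $P_g(S)/(2K)$. When $\alpha L=O(1)$, the third row therefore gives $\tilde O(Kd^2)$ queries.

**Two unrestricted actions.** For $\Delta<1$, the landscapes $f=(1,0)$ and $g=(0,1)$ conflict, while $V(f,g)\le2e^{-\alpha}$. Theorem 2 then recovers the exponential obstruction: $\Omega(e^\alpha)$ queries in dimension $O(\alpha^4)$, with $\log(1/\delta)=O(\alpha)$. The confidence-set assumption of MixUCB therefore cannot simply be dropped from its query bound.

## 6 Conclusion

Safe exploration with a Boltzmann expert is cheap when knowledge of the expert's typical actions certifies a good action. Concavity guarantees this at every tolerance above a constant multiple of $k/\alpha$, and visibility describes the general case. The guarantees rely on realizability and on the Boltzmann model, and they do not constrain the expert's own actions. For nonparametric classes, $d_E$ and $\log N$ may grow polynomially with $\alpha T$. Efficient implementation and robustness to other models of human choice remain open.

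## References

Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

S. Amani, M. Alizadeh, and C. Thrampoulidis. Linear stochastic bandits under safety constraints. *NeurIPS*, 2019.

Anonymous. MixUCB: Enhancing safe exploration in contextual bandits with human oversight. Manuscript.

A. Bakhtiari, A. Ayoub, S. Robertson, D. Janz, and C. Szepesvári. Eluder dimension: localise it! *NeurIPS*, 2025.

S. Bubeck and R. Eldan. The entropic barrier: a simple and optimal universal self-concordant barrier. *COLT*, 2015.

M. Cohen, M. Hutter, and N. Nanda. Fully general online imitation learning. *JMLR*, 2022.

O. Dekel, C. Gentile, and K. Sridharan. Selective sampling and active learning from single and multiple teachers. *JMLR*, 2012.

L. Faury, M. Abeille, C. Calauzènes, and O. Fercoq. Improved optimistic algorithms for logistic bandits. *ICML*, 2020.

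S. Goel, J. Pei, and J. Wang. Learning when to stop: Selective imitation learning under arbitrary dynamics shift. arXiv:2605.09183, 2026.

A. Kalai and S. Vempala. Simulated annealing for convex optimization. *Mathematics of Operations Research*, 2006.

K. Khamaru, Y. Deshpande, T. Lattimore, L. Mackey, and M. Wainwright. Near-optimal inference in adaptive linear regression. arXiv:2107.02266, 2021.

F. Koehler, A. Heckett, and A. Risteski. Statistical efficiency of score matching: The view from isoperimetry. *ICLR*, 2023.

T. Lattimore. A lower bound for linear and kernel regression with adaptive covariates. *COLT*, 2023.

L. Li, M. Littman, and T. Walsh. Knows what it knows: A framework for self-aware learning. *ICML*, 2008.

K. Liu, S. Mohanty, P. Raghavendra, A. Rajaraman, and D. Wu. Locally stationary distributions: A framework for analyzing slow-mixing Markov chains. *FOCS*, 2024.

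Q. Liu, A. Chung, C. Szepesvári, and C. Jin. When is partially observable reinforcement learning not scary? *COLT*, 2022.

L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 2007.

F. Nazarov, M. Sodin, and A. Volberg. The geometric Kannan–Lovász–Simonovits lemma, dimension-free estimates for volumes of sublevel sets of polynomials, and distribution of zeroes of random analytic functions. arXiv:math/0108212, 2001.

N. Nisan and A. Wigderson. Hardness vs randomness. *JCSS*, 1994.

B. Plaut, H. Zhu, and S. Russell. Avoiding catastrophe in online learning by asking for help. *ICML*, 2025.

D. Russo and B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. *NeurIPS*, 2013.

A. Sekhari, K. Sridharan, W. Sun, and R. Wu. Selective sampling and imitation learning via online regression. *NeurIPS*, 2023.

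Y. Sui, A. Gotovos, J. Burdick, and A. Krause. Safe exploration for optimization with Gaussian processes. *ICML*, 2015.

# Supplementary Materials

## 7 Main Proofs

We repeatedly use Ville's inequality: a nonnegative supermartingale starting at $1$ ever exceeds $1/\eta$ with probability at most $\eta$.

### 7.1 Confidence sets

**Proof of Lemma 1.** For $g\in\mathcal F$, put
$$\rho_s=-\log\big(1-H^2(P_{f^*_{x_s}},P_{g_{x_s}})\big),\qquad e_s=(g-f^*)(x_s,a_s).$$
Consider the processes
$$X^1_t=\Lambda_t(g)-\Lambda_t(f^*),\qquad X^2_t=\tfrac12X^1_t+\sum_{s<t}Z_s\rho_s,$$
$$X^3_t=S_t(f^*)-S_t(g)+\tfrac12\sum_{s<t}(1-Z_s)e_s^2.$$
The exponentials of the first two are martingales, by direct integration. On an autonomous round, the increment of the third is $2e_s\xi_s-e_s^2/2$, where $\xi_s=r_s-f^*(x_s,a_s)$. Its exponential is a supermartingale by Hoeffding's lemma.

With probability at least $1-3\delta/4$, all three processes stay below $\log(4N/\delta)$ for every member of the net. Replacing $g$ by its nearest net point changes each log-density by at most $2/T$, and each $\rho_s$ and $e_s$ by at most $1/T$. It therefore changes each process by at most $3$. So all three stay below $\beta$ for every $g\in\mathcal F$.

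The bounds on $X^1$ and $X^3$ give $f^*\in\mathcal E_t$. If $g\in\mathcal E^{lr}_t$, then $X^1_t\ge-\beta$, so $\sum_{s<t}Z_s\rho_s\le2\beta$. This gives the first bound because $\rho_s\ge H^2$. If $g\in\mathcal E^{sq}_t$, then $S_t(f^*)-S_t(g)\ge-\beta$, which gives the second.

Every autonomous action satisfies $\gamma_t(a_t)\le\Delta$, so $f^*\in\mathcal E_t$ implies safety. □

### 7.2 The general upper bound

The next lemma is the bucketing argument of Russo & Van Roy (2013), with truncated squares.

**Lemma 3.** *Let $\sigma>0$ and $y_0\in(0,1]$. Suppose a class has eluder dimension at most $d_E$ at scale $\sqrt{y_0}/\sigma$. For $t\le n$, let $u_t$ be $\sigma$ times a difference of two of its members, and suppose $\sum_{s<t}\min\{1,u_t(z_s)^2\}\le M$. Then*
$$\sum_{t\le n}\min\{1,u_t(z_t)^2\}\le ny_0+d_E\big(M\log(1/y_0)+1\big).$$

*Proof.* Fix $y\in[y_0,1)$ and process in order the indices with $u_t(z_t)^2>y$. Put $z_t$ in the first bucket over which $u_t^2$ sums to at most $y$. An empty bucket always qualifies.

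Each skipped bucket contributes at least $y$ to the truncated sum, so at most $M/y+1$ buckets are used. Each bucket is an eluder sequence at scale $\sqrt y/\sigma$. Hence there are at most $d_E(M/y+1)$ such indices. Integrate over $y\in[y_0,1)$. □

We now pass from Hellinger bounds to the quantity $V$. The statement is deterministic, so it applies to the realized run of an adaptive algorithm.

**Lemma 4.** *Fix $f\in\mathcal F$, contexts $x_1,\dots,x_n$ with $n\le T$, and nonempty compact sets $E_t\subseteq\mathcal F$. Suppose that*
$$\sum_{s<t}H^2(P_{f_{x_s}},P_{g_{x_s}})\le8\beta\quad\text{for all }t\text{ and }g\in E_t.$$
*Then for $\kappa\in(0,1]$, at most $Cd_E\beta\log^2(4T)/\kappa$ indices satisfy $V(f_{x_t},\{g_{x_t}:g\in E_t\})\ge\kappa$.*

*Proof.* First, any two landscapes $f_0,g_0$ satisfy
$$V(f_0,g_0)\le52\,H^2(P_{f_0},P_{g_0}).\tag{5}$$
Indeed, let $u=\log(p_{g_0}/p_{f_0})$, which differs from $\alpha(g_0-f_0)$ by a constant. We have $|e^{u/2}-1|\ge(1-e^{-1/2})\min\{1,|u|\}$ and $\mathbb E_{P_{f_0}}(e^{u/2}-1)^2=2H^2$. Hence $\mathbb E_{P_{f_0}}\min\{1,u^2\}\le13H^2$. Now (5) follows from
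$$\ell_{f_0,g_0}(a,a')\le2\min\{1,u(a)^2\}+2\min\{1,u(a')^2\}.$$

The lemma is trivial if $\kappa<1/T$, so assume $\kappa\ge1/T$. After deleting the other indices, we may assume that all $n$ indices have $V\ge\kappa$.

For the analysis only, draw independent actions $b_t,b_t'\sim P_{f_{x_t}}$. Put $\ell_t(g)=\ell_{f_{x_t},g_{x_t}}(b_t,b_t')$. Since $e^y\le1+2y$ on $[0,1]$, the process $\exp\sum_{s<t}\big(\ell_s(g)-2\mathbb E\ell_s(g)\big)$ is a supermartingale. Moving $g$ to the net changes each $\ell_s(g)$ by at most $4/T$. A union bound over the net and (5) show that, with probability at least $1-\kappa/4$,
$$\sum_{s<t}\ell_s(g)\le M:=832\beta+\log(4N/\kappa)+12\quad\text{for all }t\text{ and }g\in E_t.$$

On this event, choose $g_t\in E_t$ maximizing $\ell_t$. Apply Lemma 3 to the comparison class, with $z_t=(x_t,b_t,b_t')$, the differences $g_t-f$, $\sigma=\alpha$ and $y_0=\kappa/4$. Off this event, bound $\sum_t\max_{E_t}\ell_t$ by $n$. Taking expectations gives
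$$n\kappa\le\mathbb E\sum_t\max_{g\in E_t}\ell_t(g)\le\frac{n\kappa}2+d_E\big(M\log(4/\kappa)+1\big).$$
Since $M\le C\beta\log(4T)$, the claim follows. □

**Proof of Theorem 1.** On a query round, the landscapes $\{g_{x_t}:g\in\mathcal E_t\}$ are $\Delta_0$-conflicting and include $f^*_{x_t}$. Their value of $V$ relative to $f^*_{x_t}$ is therefore at least $\kappa$. Apply Lemma 4 to the query rounds with $f=f^*$. Lemma 1 supplies its hypothesis. □

### 7.3 The converse

**Proof of Theorem 2.** Choose a conflicting set $E\subseteq\mathcal L$ and $f\in E$ with $V(f,E)<1/n$. Choose conflicting $g_1,\dots,g_h\in E$, allowing repetitions. Then $V(f,g_j)<1/n$ for every $j$.

*The class.* We use the polynomial design of Nisan & Wigderson (1994). Let $r=\lceil\log_2n\rceil$ and take a prime $q\in[2\alpha r,4\alpha r]$. Choose $n$ distinct polynomials of degree less than $r$ over $\mathbb F_q$. The normalized indicators of their graphs are unit vectors $v_1,\dots,v_n\in\mathbb R^{q^2}$ with
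$$0\le\langle v_s,v_t\rangle\le\frac1{2\alpha}\qquad(s\ne t).$$
These vectors are the contexts, presented in order. The class consists of
$$f^0(x,\cdot)=f,\qquad f^{t,j}(x,\cdot)=f+\langle v_t,x\rangle(g_j-f)\quad(t\le n,\ j\le h).$$
Its landscapes lie in $\mathcal L$ by convexity. It is linear in the features $\big(f(a),((g_j-f)(a)\,x)_{j\le h}\big)$, which have dimension $hq^2+1$ and norm at most $\sqrt{h+1}$. The parameters have norm at most $\sqrt2$, and rescaling gives the stated $B$.

*Indistinguishability.* For $s\ne t$, let $\lambda=\langle v_s,v_t\rangle$ and $g=f+\lambda(g_j-f)$. For independent $a,a'\sim P_f$, set
$$Y=\lambda\alpha\big[(g_j-f)(a)-(g_j-f)(a')\big].$$
This variable is symmetric, and $Y^2\le\ell_{f,g_j}(a,a')\le1$. Hence
$$\int\frac{p_f^2}{p_g}\,d\mu=\mathbb Ee^Y=\mathbb E\cosh Y\le1+\mathbb EY^2\le1+\frac1n.$$

Let $G_{t,j}$ be the event that the first autonomous action occurs in round $t$ and has $\operatorname{gap}_{g_j}>\Delta$. Under Type-I feedback, this event is determined by the learner's random seed and $t-1$ independent demonstrations. Under $f^{t,j}$ it has probability at most $\delta=1/(12n^2h^2)$. By Cauchy–Schwarz, its probability under $f^0$ is at most $\sqrt{\delta(1+1/n)^n}\le\sqrt{e\delta}$.

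Since the $g_j$ conflict, any autonomous action implies some $G_{t,j}$. Under $f^0$, this has probability at most $nh\sqrt{e\delta}<1/2$. □

### 7.4 Visibility bounds

**Proof of Lemma 2.** Let $b$ maximize $g$, and define
$$\psi=\min\{g-u_0/\alpha,\ f+\tau/\alpha\}=f+\min\{u,\tau\}/\alpha.$$
This function is concave. For $\lambda\in(0,1)$, the map $a\mapsto a_\lambda=a+\lambda(b-a)$ sends $\mathcal A$ into itself with Jacobian $(1-\lambda)^k$. Therefore
$$\int_{\mathcal A}e^{\alpha\psi(a)}\,da\ge(1-\lambda)^k\int_{\mathcal A}e^{\alpha\psi(a_\lambda)}\,da.$$
Jensen's inequality under $P_\psi$ gives
$$\mathbb E_{P_\psi}\frac{\psi(a_\lambda)-\psi(a)}{\lambda}\le\frac{-k\log(1-\lambda)}{\alpha\lambda}.$$

By concavity, the quotient on the left is at least $\psi(b)-\psi(a)\ge-1$. If $u(a)<\tau$, then $\psi=g-u_0/\alpha$ near $a$, so the quotient is at least $\operatorname{gap}_g(a)$ for all small $\lambda$. Letting $\lambda\downarrow0$ and applying Fatou's lemma,
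$$\mathbb E_{P_\psi}\big[\operatorname{gap}_g\,\mathbf 1\{u<\tau\}-\mathbf 1\{u\ge\tau\}\big]\le\frac k\alpha.$$

The density of $P_\psi$ relative to $P_f$ is proportional to $e^{\min\{u,\tau\}}$, with normalizing constant at most $e^\tau$. Thus
$$e^{-\tau}\,\mathbb E_{P_f}\big[\operatorname{gap}_g\,\mathbf 1\{|u|<\tau\}\big]\le e^\tau\Big(\frac k\alpha+p\Big).$$
The set $\{|u|\ge\tau\}$ contributes at most $p$ to $\mathbb E_{P_f}\operatorname{gap}_g$. This proves (1).

Taking $g=f$, $u_0=0$ and $\tau\downarrow0$ gives the bound $k/\alpha$.

For (2), averaging yields an action $a'$ such that $u_0=\alpha(g-f)(a')$ satisfies
$$\mathbb E_{P_f}\min\{1,u^2\}\le V(f,g).\tag{6}$$
Take $\tau=1/5$. Then $e^{2\tau}\le3/2$, so (1) becomes
$$\mathbb E_{P_f}\operatorname{gap}_g\le\frac{3k}{2\alpha}+\frac52P_f(|u|\ge1/5).\tag{7}$$
By (6) and Markov's inequality, the last probability is at most $25V(f,g)$. □

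**Proof of Proposition 1.** Fix $f\in E\subseteq\mathcal L$ with $V(f,E)$ below the claimed bound. In each case we find an action that is $\Delta$-optimal for every $g\in E$.

*(a)* By (2), each $g\in E$ has $\mathbb E_{P_f}\operatorname{gap}_g\le3\Delta/4+\Delta/4$. Since $\operatorname{gap}_g$ is convex, the mean of $P_f$ is the required action.

*(b)* We use the comparison lemma of Nazarov et al. (2001, §2, with the remark on log-concave measures in §1). For a log-concave probability measure $P$, a polynomial $u$ of degree at most $m$, $y>0$ and $\lambda\ge1$, it states that
$$P\big(|u|\ge(4\lambda)^my\big)\le P(|u|\ge y)^\lambda.$$
Take $P=P_f$, $u$ as in (6), $\lambda=\log(10/\Delta)$ and $y=(4\lambda)^{-m}/5$. Our assumption gives $V(f,g)\le y^2/e$, so $P_f(|u|\ge y)\le1/e$. Hence $P_f(|u|\ge1/5)\le\Delta/10$. By (7), the mean of $P_f$ again works.

*(c)* Put $v=\Phi e^{-\alpha L}/20$. By Markov's inequality, the actions $a_0$ with
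$$\mathbb E_{a\sim P_f}\sup_{g\in E}\ell_{f,g}(a,a_0)<2v$$
have $P_f$-mass greater than $1/2$. The actions with $\alpha\operatorname{gap}_f(a_0)>\log(2K)$ have mass at most $1/2$. Fix $a_0$ in the first set and outside the second.

For $g\in E$, let $u=\alpha(g-f)-\alpha(g-f)(a_0)$ and $S=\{|u|<1\}$. Then $P_f(S^c)<2v\le1/10$. Write $P_g=\zeta e^uP_f$ with a constant $\zeta>0$. By the step condition and the symmetry of $\Pi$, the left side of (3) is at most
$$\zeta e\sum_{a\in S,\,a'\notin S}\Pi(a,a')P_f(a)\le\zeta e^{1+\alpha L}P_f(S^c)\le\frac{\zeta e\Phi}{10}.$$
On the other hand, $P_g(S)\ge9\zeta/(10e)>\zeta e/10$. So (3) forces $P_g(S)>1/2$.

Some $a\in S$ therefore has $P_g(a)>1/(2K)$, which implies $\alpha\operatorname{gap}_g(a)\le\log(2K)$. Finally,
$$\alpha\operatorname{gap}_g(a_0)=\alpha\operatorname{gap}_g(a)+\alpha\big(f(a)-f(a_0)\big)+u(a)\le2\log(2K)+1.$$
The action $a_0$ does not depend on $g$, so it is the required action. □

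### 7.5 Concave rewards

**Proof of Theorem 3.** Work on the event of Lemma 1, which gives safety. Since $\Delta_0=\Delta/2\ge2k/\alpha$, the query bounds follow from Theorem 1 and Proposition 1(a,b).

*Autonomous rounds.* Suppress $t$ and $x_t$. Let $g$ and $b$ be as in step 4, and let $g'\in\mathcal E_t$ attain $\gamma(a^1)$. Then $g'(a^1)-g'(a^0)\le\gamma(a^0)-\gamma(a^1)$, so
$$w(a^0)+w(a^1)\ge\big[g(a^1)-g(a^0)\big]+\gamma(a^1)-\gamma(a^0).$$
If $a^1=b$, the bracket equals $\gamma(a^0)$, and the right side equals $\gamma(a^1)$. Otherwise $\gamma(a^1)=\Delta$ by continuity. The bracket is nonnegative by concavity and $\gamma(a^0)\le\Delta/2$, so the right side is at least $\gamma(a^1)/2$.

Since $\gamma(a^0)\le\gamma(a^1)$, both cases give
$$\operatorname{gap}_{f^*_{x_t}}(a_t)\le\gamma(a^1)\le4w_t(a_t).$$
By Lemma 1, any two members of $\mathcal E_t$ have total squared difference at most $16\beta$ on earlier autonomous rounds. Lemma 3 with $\sigma=1$ and $y_0=1/T$ gives
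$$\sum_t(1-Z_t)w_t(a_t)^2\le1+d_E(16\beta\log T+1).$$
By Cauchy–Schwarz, the autonomous regret is at most $C\sqrt{d_E\beta T\log(4T)}$.

*Query rounds.* By Lemma 2, each has conditional mean gap at most $k/\alpha\le\Delta/4$. Since $e^y\le1+2y$ on $[0,1]$, the exponential of $\sum_{s\le t}Z_s\big(\operatorname{gap}_{f^*_{x_s}}(a_s)-\Delta/2\big)$ is a supermartingale. Outside a further event of probability $\delta/4$, these rounds therefore cost at most
$$\Delta Q/2+\log(4/\delta)\le Cd_E\beta\log^2(4T).$$
They also cost at most $T$. The geometric mean of the two bounds gives (4). □

**Proof of Theorem 4.**

*The class.* Write $z$ for the first coordinate of the action and $z_+=\max\{z,0\}$. Put $\eta=4\Delta\le1/32$ and
$$g_s(a)=\frac12+\eta z-\frac{1-s}{8}z_+.$$
By Hoeffding's inequality for random sign vectors, there is a set $\Theta\subset\mathbb R^d$ of $M=\lfloor e^{d/16}\rfloor$ unit vectors with pairwise inner products in $[-1/2,1/2]$. Let $\mathcal X=\Theta$, and let the class consist of the functions $f^\theta(x,\cdot)=g_{\langle\theta,x\rangle}$ for $\theta\in\Theta$. Rewards are Bernoulli.

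These landscapes are concave with values in $[1/4,3/4]$. The class is linear in $(1,\theta)/\sqrt2$, with features of norm at most $1$.

If $|s|\le1/2$, then $\operatorname{gap}_{g_s}(a)\ge z_+/32$, so every action with $z>32\Delta$ is unsafe. If $s=1$, the gap is $\eta(1-z)$, so every action with $z\le32\Delta\le1/4$ is unsafe.

*Information per round.* The laws $P_{g_s}$ form an exponential family in $s$ with statistic $\alpha z_+/8$. For $|s|\le1/2$, using $\alpha\eta\ge4$,
$$\mathbb E_{P_{g_s}}(\alpha z_+/8)^2\le\frac{\int_0^\infty(\alpha z/8)^2e^{-\alpha z/32}\,dz}{\int_{-1}^0e^{\alpha\eta z}\,dz}\le\frac{1024/\alpha}{1/(2\alpha\eta)}=2048\eta.$$
Hence $\operatorname{KL}(P_{g_s}\|P_{g_{s'}})\le1024\eta(s-s')^2$ for $s,s'\in[-1/2,1/2]$.

A Bernoulli reward contributes divergence at most $z_+^2(s-s')^2/12$. The display bounds $\mathbb Ez_+^2$ by $C\Delta$ for an expert action, and $z_+^2\le8\Delta$ when $z\le32\Delta$. So for a query, or an autonomous action with $z\le32\Delta$, the feedback laws satisfy
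$$\operatorname{KL}\le C_1\Delta(s-s')^2.\tag{8}$$

*The adversary.* View the learner as a sequence of conditional distributions of its decision, given the history and the current context. Draw $\theta^*$ uniformly from $\Theta$. In each round, draw $x_t$ with fresh randomness from the posterior of $\theta^*$ given the history. Call the resulting law $\mathbb P$.

Let $n=\min\{T,\lfloor c_1d^2/\Delta\rfloor\}$. Let $\tau$ be the first round in which $x_t=\theta^*$ or the learner autonomously plays $z>32\Delta$. Put $G=\{\tau\le n,\ x_\tau=\theta^*\}$. We claim that $\mathbb P(G)\le1/4$.

*Proof of the claim.* Let $s_t=\langle\theta^*,x_t\rangle$. Adjoin observations $Y_t\sim\mathcal N(s_t,1/\Delta)$, hidden from both players. Starting from $\hat\theta_1=0$, define
$$\hat s_t=\operatorname{clip}_{[-1/2,1/2]}\langle\hat\theta_t,x_t\rangle,\qquad \hat\theta_{t+1}=\hat\theta_t+\nu(Y_t-\hat s_t)x_t,\qquad \nu=\sqrt{\Delta/n}.$$
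The event $\{t<\tau\}$ is determined before the feedback of round $t$. On it $|s_t|\le1/2$, so
$$(s_t-\hat s_t)\big(s_t-\langle\hat\theta_t,x_t\rangle\big)\ge(s_t-\hat s_t)^2.$$
The conditional expected increment of $\|\hat\theta_t-\theta^*\|^2$ is then at most $-2\nu(s_t-\hat s_t)^2+2\nu^2/\Delta$. Telescoping gives
$$\mathbb E\sum_{t\le n,\ t<\tau}(s_t-\hat s_t)^2\le\frac1{2\nu}+\frac{\nu n}{\Delta}\le2\sqrt{n/\Delta}.\tag{9}$$

Define a second law $\mathbb P'$ with the same prior and the same rules mapping histories to contexts and decisions. Under $\mathbb P'$, generate the feedback and $Y_t$ using $\hat s_t$ in place of $s_t$. The contexts are then independent of $\theta^*$, so $\mathbb P'(G)\le n/M$.

Stop both processes just before the feedback of round $\tau$, or after round $n$ if that comes first. The stopped process, together with $\theta^*$, determines $G$. By the chain rule, (8) and (9), the divergence between the stopped laws is at most
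$$(C_1+\tfrac12)\Delta\cdot2\sqrt{n/\Delta}=C_2\sqrt{n\Delta}.$$
Data processing now gives
$$\mathbb P(G)\log(M/n)\le C_2\sqrt{c_1}\,d+\log2.$$
For $d\ge C\log(1/\Delta)$ with $C$ large, we have $\log(M/n)\ge d/32$. Choosing $c_1$ small and then $C$ large proves the claim.

*Forcing queries.* Fix $t\le n$. If $\tau\le n$ and $G$ fails, the learner has acted unsafely. So an autonomous action with $z>32\Delta$ in round $t$ has probability at most $1/4+1/10$.

Now consider the adversary that behaves as above before round $t$ and then sets $x_t=\theta^*$. By the definition of the posterior, the history, the context $x_t$ and the learner's decision have the same joint law as under $\mathbb P$. Against this adversary, an autonomous action with $z\le32\Delta$ in round $t$ is unsafe. It therefore has probability at most $1/10$ under either adversary.

Hence $\mathbb P(Z_t=1)\ge1/2$ for every $t\le n$. Sum over $t$, and fix a value of $\theta^*$ attaining at least the average. □

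**Proof of Theorem 5.**

*The learner.* Use the grid of values $\alpha_j=2^{-j}\alpha_{\max}$, $j\ge0$, that are at least $48k/\Delta$. It has at most $J$ points. A *model* is a pair $(j,g)$ with $g\in\bar{\mathcal F}$, and its expert has rationality $\alpha_j$ and reward $g$. The true expert is represented by $(j,(\alpha/\alpha_j)f^*)$, where $\alpha_j/2<\alpha\le\alpha_j$.

Form nested likelihood confidence sets $\mathcal M_t$ over models, as in Section 4.1. Run the exploring mode with
$$\mathcal E^{lr}_t=\{f\in\mathcal F:\ (j,\lambda f)\in\mathcal M_t\text{ for some }j\text{ and }\lambda\in[1/2,1]\}.$$
The proof of Lemma 1 applies with a net of at most $JN$ models. On its event, $f^*\in\mathcal E_t$ and the squared-loss bound holds. Moreover, every model in $\mathcal M_t$ has cumulative squared Hellinger distance at most $2\beta$ from the true expert on earlier query rounds. Safety follows as before.

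*Exceptional rounds.* Consider each $j$ represented in $\mathcal M_t$ at some query round. Let $t_j$ be the last such round, and fix $(j,f^j)\in\mathcal M_{t_j}$. This model also belongs to all earlier confidence sets. By the triangle inequality, for $t\le t_j$ every $(j,g)\in\mathcal M_t$ has cumulative squared Hellinger distance at most $8\beta$ from it.

Call a query round $t\le t_j$ *exceptional for $j$* if either of the following holds:

- With rationality $\alpha_j$, we have $V\big(f^j_{x_t},\{g_{x_t}:(j,g)\in\mathcal M_t\}\big)\ge\Delta/2000$.
- At $x_t$, the squared Hellinger distance between $(j,f^j)$ and the true expert exceeds $1/200$.

Lemma 4 bounds the number of rounds of the first kind by $Cd_E\beta\log^2(4T)/\Delta$. There are at most $400\beta+1$ of the second kind.

*Every query round is exceptional for some $j$.* Suppose query round $t$ is not, and take any $(j,g)\in\mathcal M_t$. By (2), the mean of $\operatorname{gap}_{g_{x_t}}$ under the expert $(j,f^j)$ is at most $\Delta/32+\Delta/32$. So that expert gives mass at least $3/4$ to the closed convex set
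$$D_g=\{a:\operatorname{gap}_{g_{x_t}}(a)\le\Delta/4\}.$$
Its total variation distance from the true expert is at most $\sqrt{2/200}=1/10$. The true expert therefore gives $D_g$ mass at least $0.65>1-1/e$.

Under a log-concave distribution, every half-space containing the mean has mass at least $1/e$ (Lovász & Vempala, 2007). By separation, the true expert's mean action lies in every $D_g$. Undoing the scaling by $\lambda\ge1/2$ shows that this action has $\gamma_t\le\Delta/2$. The learner would not have queried, a contradiction.

Summing over $j$ gives the query bound. The regret argument of Theorem 3 then applies with this bound on $Q$. □
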